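\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}_2}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xh}{\widehat X}
\newcommand{\ft}{\widetilde f}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}

\begin{document}
\title{Schr\"odinger-F\"ollmer samplers under finite entropy:\\ pathwise stability and order $3/2$ in probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

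\begin{abstract}
The known pathwise error bounds for Schr\"odinger-F\"ollmer samplers assume a smooth density ratio that is bounded away from zero. We show that finite relative entropy with respect to the Gaussian is enough when errors are measured in probability. Under this assumption the diffusion is Lipschitz stable under adapted drift perturbations of small energy. On a graded grid, the stochastic Runge-Kutta sampler of Lin, Wang and Zhang converges pathwise with order $3/2$, without a logarithmic factor, and it tolerates a sufficiently accurate inexact drift of no regularity. If the target is replaced by any law with finite second moment, such as an empirical measure, the endpoint of the diffusion driven by the same noise moves by at most a constant times the $L^2$-Wasserstein distance, up to a logarithm. The constants depend exponentially on powers of the entropy and of the inverse failure probability, but not otherwise on the dimension. An example shows that the sampler has no uniform mean-square rate on this class of targets.
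\end{abstract}

\section{Introduction}
A basic problem in computational statistics and machine learning is to draw samples from a high-dimensional distribution $\mu$ that is given by an unnormalized density or by data. Langevin algorithms \cite{DM} run an ergodic diffusion for a long time and may cross slowly between modes. The Schr\"odinger-F\"ollmer diffusion \cite{Fo} reaches $\mu$ at time one. With $\gamma=\mathcal N(0,\mathbf I_d)$, $g=\dd\mu/\dd\gamma$ and the heat semigroup $Q_t$, it is the stochastic differential equation (SDE)
\begin{equation}\label{sde}
\dd X_t=f(t,X_t)\,\dd t+\dd W_t,\qquad X_0=0,\qquad f(t,x)=\nabla\log Q_{1-t}g(x).
\end{equation}

Huang et al.\ \cite{Hu} proved an error bound $\mathcal O(\sqrt{dh})$ for its Euler discretization, and Wang and Zhang \cite{WZ1} improved it to $\mathcal O(dh)$. Lin, Wang and Zhang \cite{LWZ} obtained $\mathcal O((dh)^{3/2}|\ln h|)$ for a stochastic Runge-Kutta Schr\"odinger-F\"ollmer sampler (SRKSFS), and proposed a data-driven version. These proofs compare the sampler with $X$ along the same Brownian path. They use Gronwall's inequality and assume that $g$ and some of its derivatives are Lipschitz and that $g\ge\rho>0$. This excludes all compactly supported targets. It also excludes, at every temperature, the eight-mode Gaussian circle on which order $3/2$ is observed in \cite{LWZ}.

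More is known about the \emph{law} of the output. Total variation bounds are given in \cite{WZ2,KN}, and score-based samplers need little regularity and can reach high accuracy \cite{CCL,CCDR}. Such results do not say whether a given noise path produces nearly the same sample when the grid is refined, the drift is estimated or the data are changed. This reproducibility is observed for diffusion models \cite{Zh}, and it is a question about the map $W\mapsto X_1$.

Mikulincer and Shenfeld \cite{MS} named this map the Brownian transport map and proved contraction properties under convexity-type assumptions. Couplings of two targets by a common noise are studied in \cite{AXY}, and path fluctuations under identical noise in \cite{SP}. For the deterministic Kim-Milman map, Chewi, Eichinger and Pooladian \cite{CEP} proved Lipschitz stability in the Wasserstein distance, up to a logarithm, when one target is sufficiently regular. Localization \cite{Gy} gives pathwise rates on time intervals where the drift is locally Lipschitz, but gives no uniform constants and does not reach the singular time $t=1$.

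F\"ollmer's construction itself asks only for finite entropy. This suggests the following question:

\medskip
{\it Does finite entropy alone make the Schr\"odinger-F\"ollmer diffusion pathwise stable, and does the accelerated sampler then keep its order?}
\medskip

We answer both parts affirmatively, in probability. The difficulty is that the entropy controls $\int_0^1(1-t)\|Df\|_\F^2\,\dd t$ along $X$ (see \cite{EM}), which does not bound $\int_0^1\|Df\|\,\dd t$. The latter integral is what Gronwall's inequality needs, as do the logarithmic estimates for Sobolev drifts \cite{CD,CJ}. We use the fact that the drift is a martingale to correct the logarithmic functional of Crippa and De Lellis \cite{CD}. The correction cancels the term linear in $Df$ and leaves a quadratic term with exactly the weight $1-t$.

Suppose that $\KL(\mu\|\gamma)\le K$ with $K\ge1$. Let $\eta\in(0,1)$ and $\Lambda=\exp(CK^2/\eta^3)$, where $C$ is universal. Our contributions are the following bounds, each valid with probability at least $1-\eta$.
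\begin{itemize}
\item If an adapted drift $b$ with $\int_0^1\|b\|^2\dd t\le\eta^2$ and $\int_0^1\|b\|\dd t\le\epsilon$ is added to \eqref{sde}, the path moves by at most $\Lambda\epsilon$ (Theorem \ref{thm:stab}).
\item For $h\le(\eta/(2K))^C$, the SRKSFS on a graded grid of at most $1/h$ steps, the last of which adds only noise, satisfies (Theorem \ref{thm:exact})
\[
\max_n\|Y_n-X_{t_n}\|\le\Lambda h^{3/2}.
\]
Small drift errors, measured along the exact process, enter additively (Theorem \ref{thm:inexact}).
\item For every law $\nu$ with finite second moment and $w=\WW(\mu,\nu)>0$, the diffusion $X^\nu$ with target $\nu$ and the same noise satisfies (Theorem \ref{thm:target})
\[
\|X^\nu_1-X_1\|\le\Lambda\, w\ln(e+1/w).
\]
\end{itemize}
The dimension enters only through $K$, which may itself grow with $d$. The bound for the sampler has no uniform mean-square analogue on this class (Proposition \ref{prop:ms}).

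Section \ref{sec:diff} collects what the entropy says about the drift. Section \ref{sec:stab} proves stability, Section \ref{sec:srk} treats the sampler, and Section \ref{sec:data} treats changes of the target. Section \ref{sec:end} concludes.

\section{Schr\"odinger-F\"ollmer diffusion with finite entropy}\label{sec:diff}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\F$ for the Frobenius norm of a tensor, $D$ for the spatial derivative and $\tau=\tau_t=1-t$. The laws with finite second moment form $\mathcal P_2(\R^d)$, and $\WW$ is the $L^2$-Wasserstein distance. The Hellinger distance is defined by $\Hel^2(P,P')=\int(\sqrt{\dd P}-\sqrt{\dd P'})^2$. Its square is jointly convex and satisfies $\mathrm{TV}^2\le\Hel^2\le\min\{2\,\mathrm{TV},\KL\}$. By the triangle inequality in $L^2$,
\begin{equation}\label{hel}
\E_{P'}\psi\le2\,\E_P\psi+2\,\Hel^2(P,P')\qquad\text{for }0\le\psi\le1 .
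\end{equation}

The letter $C$ denotes universal constants that may change between occurrences. For $K\ge1$ and $\eta\in(0,1)$ put
\[
\Lambda=\exp(CK^2/\eta^3),\qquad\alpha=\big(\eta/(2K)\big)^C .
\]
A statement involving $\Lambda$ or $\alpha$ is asserted for a sufficiently large universal $C$. Replacing $\eta$ by a universal multiple only changes $C$. In Sections \ref{sec:srk} and \ref{sec:data} it therefore suffices to obtain failure probability $C\eta$ for $\eta$ below a universal threshold.

We take the temperature $\beta$ of \cite{WZ1,LWZ} to be one. The general case follows by dividing the process by $\sqrt\beta$, with the entropy taken relative to $\mathcal N(0,\beta\mathbf I_d)$.

\subsection{The process and its local entropy}
\begin{assumption}\label{ass}
The target has a density $g=\dd\mu/\dd\gamma$, and $\KL(\mu\|\gamma)=\int g\log g\,\dd\gamma\le K$ for some $K\ge1$.
\end{assumption}
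This implies $\mu\in\mathcal P_2(\R^d)$. For any $\nu\in\mathcal P_2(\R^d)$ and $0<t<1$, define the smooth functions
\begin{equation}\label{U}
U^\nu(t,x)=\tau^{-d/2}\int\exp\Big(\frac{\|y\|^2}{2}-\frac{\|y-x\|^2}{2\tau}\Big)\nu(\dd y),\qquad f^\nu=\nabla\log U^\nu .
\end{equation}
We drop the superscript for $\nu=\mu$, so that $U(t,\cdot)=Q_\tau g$.

We recall some standard facts \cite{Fo,Le}. Let $X^\nu$ be a Brownian bridge from $0$ to a random endpoint with law $\nu$. Its marginal $\nu_t$ is the law of $t\zeta+\sqrt{t\tau}\,\xi$, with independent $\zeta\sim\nu$ and $\xi\sim\gamma$. On $[0,t]$, $t<1$, its law has density $U^\nu(t,X^\nu_t)$ with respect to Wiener measure. It is a weak solution of \eqref{sde} with drift $f^\nu$. The process $f^\nu(t,X^\nu_t)$ is a square-integrable martingale on $[0,1)$, and
\begin{equation}\label{follmer}
\E\int_0^t\|f^\nu(s,X^\nu_s)\|^2\dd s=2\,\KL\big(\nu_t\,\|\,\mathcal N(0,t\mathbf I_d)\big),\qquad0<t\le1 .
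\end{equation}

Solutions are always required to have almost surely square-integrable drift on each $[0,t]$, $t<1$. They are then unique in law \cite[Proposition 5.3.10]{KS}. From a positive starting time there is a unique strong solution, because the drift is smooth and the Doob transform does not explode. Strong existence from time zero will follow from Theorem \ref{thm:stab}.

Since $U$ solves the backward heat equation, any process with $\dd V=u\,\dd t+\dd W$ satisfies
\begin{equation}\label{ito}
\dd\log U=\big(\langle f,u\rangle-\tfrac12\|f\|^2\big)\dd t+\langle f,\dd W\rangle,\qquad
\dd f=Df\,(u-f)\,\dd t+Df\,\dd W,
\end{equation}
where the functions are evaluated at $(t,V_t)$. Along $X$ we also have the covariance equation of stochastic localization \cite{El},
\begin{equation}\label{ito2}
\dd(Df)=-(Df)^2\dd t+D^2f[\dd W].
\end{equation}

Define the probability density $p_{t,x}$ with respect to $\gamma$, and the \emph{local entropy}, by
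\[
p_{t,x}(z)=\frac{g(x+\sqrt\tau z)}{U(t,x)},\qquad \HH(t,x)=\int p_{t,x}\log p_{t,x}\,\dd\gamma=\frac{Q_\tau(g\log g)(x)}{U(t,x)}-\log U(t,x).
\]
Then $\sqrt\tau f$ is the mean of $p_{t,x}\gamma$ and $\mathbf I_d+\tau Df$ is its covariance. These formulas define $\HH$, $f$ and $Df$ at $(0,0)$, where $U=1$. Along $X$, all these quantities are continuous at $t=0$, by martingale convergence and Blumenthal's zero-one law. Below, It\^o's formula is applied from a time $s>0$, stochastic integrals are localized, and then $s\downarrow0$.

For $\lambda\ge4K$, define the \emph{good sets} $G_0=\{0\}$ and
\[
G_t=\{x:\ \HH(t,x)\le\lambda,\ |\log U(t,x)|\le\lambda\},\qquad0<t<1 .
\]
The next three lemmas hold under Assumption \ref{ass} and are proved in Appendix \ref{app:A}.

\begin{lemma}\label{lem:lip}
There is a universal $C_1\ge4$ such that the following holds with $L=C_1\lambda$. If $x,y\in G_t$ and $\|x-y\|^2\le\tau/\lambda$, then on the segment from $x$ to $y$,
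\begin{equation}\label{seg}
|\log U|\le L,\qquad\tau\|f\|^2\le L,\qquad\tau\|Df\|_\F\le L .
\end{equation}
For all $x,y\in G_t$,
\begin{equation}\label{lip}
\|f(t,x)-f(t,y)\|\le L\|x-y\|/\tau .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:energy}
Let $\dd V=u\,\dd t+\dd W$, and let $\sigma<1$ be a stopping time. Suppose that $\int_0^\sigma\|u\|^2\dd t\le L$ and that \eqref{seg} holds at $(t,V_t)$ for $0<t\le\sigma$. Then
\[
\E\int_0^\sigma\tau\|Df(t,V_t)\|_\F^2\,\dd t\le CL^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:exit}
Let $T=\inf\{t<1:X_t\notin G_t\}\wedge1$. Then
\[
\PP(T<1)\le\frac{4K}{\lambda},\qquad\E\int_0^T\tau^2\|D^2f(t,X_t)\|_\F^2\,\dd t\le CL^2 .
\]
\end{lemma}

\section{Pathwise stability of the diffusion}\label{sec:stab}
Let $X$ solve \eqref{sde}. In the same filtration, let $S\le1$ be a stopping time, let $b$ be progressively measurable, and let $\Xh$ solve
\begin{equation}\label{pert}
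\dd\Xh_t=\big(f(t,\Xh_t)+b_t\big)\dd t+\dd W_t\quad\text{on }[0,S],\qquad\Xh_0=0 .
\end{equation}

\begin{thm}[Main result: pathwise stability]\label{thm:stab}
Let Assumption \ref{ass} hold, and let $\eta\in(0,1)$ and $\epsilon>0$. Suppose that $\int_0^S\|b\|^2\dd t\le\eta^2$ and $\int_0^S\|b\|\dd t\le\epsilon$ almost surely. Then
\[
\PP\Big(\sup_{t\le S}\|\Xh_t-X_t\|\le\Lambda\epsilon\Big)\ge1-\eta .
\]
\end{thm}

\begin{proof}
Set $b=0$ after $S$ and continue $\Xh$ as a solution of \eqref{pert}, using $X$ if $S=0$. After the Girsanov change of measure that makes $W+\int b\,\dd t$ a Brownian motion, $\Xh$ has the law of $X$. The relative entropy of this change is at most $\eta^2/2$. Pinsker's inequality gives, on path space,
\begin{equation}\label{transfer}
\mathrm{TV}\big(\mathrm{Law}(\Xh),\mathrm{Law}(X)\big)\le\eta/2 .
\end{equation}

Take $\lambda=32K/\eta$. Let $\Omega_0$ be the event that both paths stay in the good sets on $[0,1)$ and that $\int_0^1\|f\|^2\dd t<\lambda$ along both. By Lemma \ref{lem:exit}, \eqref{follmer} and \eqref{transfer},
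\[
\PP(\Omega_0^c)\le12K/\lambda+\eta/2=7\eta/8 .
\]

Put $\delta_t=\Xh_t-X_t$ and $v_t=f(t,\Xh_t)-f(t,X_t)$. Fix $B>1$ and $t_*<1$. Let $\sigma$ be the minimum of $t_*$ and the first time at which one of the following happens: a path leaves the good set, $\int\|f\|^2\dd t$ reaches $\lambda$ along a path, $\|\delta\|^2$ reaches $\tau/\lambda$, or $\|\delta\|$ reaches $B\epsilon$.

For $\theta\in[0,1]$, the drift of $X+\theta\delta$ is a convex combination of those of $X$ and $\Xh$. Its squared norm has integral at most $2\lambda+2\le L$ on $[0,\sigma]$. By Lemma \ref{lem:lip}, Lemma \ref{lem:energy} applies to $X+\theta\delta$. With $P_t=\epsilon^2+\|\delta_t\|^2$, Jensen's inequality gives
\begin{equation}\label{quad}
\E\int_0^\sigma\frac{\tau\|v\|^2}{P}\dd t\le\int_0^1\E\int_0^\sigma\tau\|Df(t,X_t+\theta\delta_t)\|_\F^2\,\dd t\,\dd\theta\le CL^2 .
\end{equation}

Now consider the corrected functional
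\[
F_t=\log\frac{P_t}{\epsilon^2}+\frac{2\tau\langle\delta_t,v_t\rangle}{P_t}.
\]
By \eqref{lip}, its second term is at most $2L$ in absolute value on $[0,\sigma]$. By \eqref{ito},
\[
\dd\delta=(v+b)\,\dd t,\qquad \dd v=Df(t,\Xh)\,b\,\dd t+\big(Df(t,\Xh)-Df(t,X)\big)\dd W .
\]
The logarithm contributes $2\langle\delta,v\rangle/P$ to the drift of $F$, and differentiating $\tau$ in the second term cancels it. Since $\delta$ has finite variation and $Df$ is symmetric, the remaining drift is
\[
\frac{2\tau\|v\|^2}{P}-\frac{4\tau\langle\delta,v\rangle^2}{P^2}
+\frac{2\big\langle\delta+\tau v+\tau Df(t,\Xh)\delta,\,b\big\rangle}{P}
-\frac{4\tau\langle\delta,v\rangle\langle\delta,b\rangle}{P^2}
\le\frac{2\tau\|v\|^2}{P}+\frac{10L\|b\|}{\epsilon}.
\]
The stochastic integral has a bounded integrand. Together with \eqref{quad}, this yields $\E\log(P_\sigma/\epsilon^2)\le CL^2$. Hence
\[
\PP\big(\|\delta_\sigma\|\ge B\epsilon\big)\le CL^2/\log B\le\eta/8
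\]
for a suitable $B=\exp(CK^2/\eta^3)$. These events increase with $t_*$, so we may let $t_*\uparrow1$.

Thus, with probability at least $1-\eta$, the event $\Omega_0$ holds and $\|\delta\|\le B\epsilon$ up to the first time $\sigma'\le1$ at which $\|\delta\|^2\ge\tau/\lambda$. In that case $1-\sigma'\le\lambda B^2\epsilon^2$. For $t\ge\sigma'$, the Cauchy-Schwarz inequality gives
\[
\|\delta_t\|\le B\epsilon+\epsilon+2\sqrt{\lambda(1-\sigma')}\le(2+2\lambda)B\epsilon\le\Lambda\epsilon .\qedhere
\]
\end{proof}

Taking $b=0$, then $\epsilon\downarrow0$ and $\eta\downarrow0$, proves pathwise uniqueness. By the Yamada-Watanabe theorem, $X$ is a strong solution. The same holds for every $\nu\in\mathcal P_2(\R^d)$, because on $[0,t]$, $t<1$, the process $X^\nu$ is a rescaled Schr\"odinger-F\"ollmer diffusion whose target has finite entropy.

\section{Accelerated Schr\"odinger-F\"ollmer samplers}\label{sec:srk}
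\subsection{The sampler with exact drift}
For $0<h\le8^{-4}$, let $m=\lfloor(1-h^{3/4})/h\rfloor$ and $N=m+1\le1/h$. We use the graded grid
\[
t_n=1-(1-nh)^4\quad(0\le n\le m),\qquad t_N=1 .
\]
Write $h_n=t_{n+1}-t_n$, $s_n=t_n+\frac34h_n$, $\tau_n=1-t_n$ and $\theta_n=h_n/\tau_n$. Since $h^{3/4}\le1-mh\le2h^{3/4}$, we have for $n<m$
\begin{equation}\label{grid}
h_n\le4h\tau_n^{3/4},\qquad\theta_n\le\tfrac12,\qquad\sum_{k<m}\theta_k^2\le16h^{1/4},\qquad h^3\le\tau_m\le16h^3 .
\end{equation}

Let $\Delta W_n=W_{t_{n+1}}-W_{t_n}$ and $\Delta Z_n=\int_{t_n}^{t_{n+1}}(t_{n+1}-r)\,\dd W_r$. Given a measurable drift $\ft$, set $Y_0=0$ and, for $n<m$,
\begin{equation}\label{srk}
\begin{aligned}
H_n&=Y_n+\tfrac34h_n\ft(t_n,Y_n)+\tfrac{3}{2h_n}\Delta Z_n,\\
Y_{n+1}&=Y_n+\tfrac13h_n\ft(t_n,Y_n)+\tfrac23h_n\ft(s_n,H_n)+\Delta W_n .
\end{aligned}
\end{equation}
The last step is $Y_N=Y_m+\Delta W_m$. The update \eqref{srk} is that of the SRKSFS \cite{LWZ}. Its coefficients are those of R\"o\ss ler's method SRA1 \cite{Ro}, which has strong order $3/2$ for smooth drifts.

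\begin{thm}[Main result: error bound with exact drift]\label{thm:exact}
Let Assumption \ref{ass} hold, and let $\eta\in(0,1)$, $h\le\alpha$ and $\ft=f$. Then
\[
\PP\Big(\max_{n\le N}\|Y_n-X_{t_n}\|\le\Lambda h^{3/2}\Big)\ge1-\eta .
\]
\end{thm}
This is the case $\epsilon=0$ of Theorem \ref{thm:inexact} below. It covers every finite mixture of nondegenerate Gaussians and every bounded Lebesgue density with finite second moment. It also covers the targets of \cite{Hu,WZ1,LWZ}: if $g\ge\rho$ is $L_g$-Lipschitz, then $\|f\|\le L_g/\rho$, and \eqref{follmer} gives $\KL(\mu\|\gamma)\le L_g^2/(2\rho^2)$. Table \ref{tab} compares the bounds.

\begin{table}[ht]
\centering\footnotesize
\caption{Error bounds obtained by comparison along the same Brownian path.}\label{tab}
\begin{tabular}{lllll}
\toprule
&Condition on $g$&Grid&Error&Sense\\
\midrule
\cite{Hu}&$g\ge\rho$; $g,\nabla g$ Lipschitz&uniform&$\mathcal O(\sqrt{dh})$&mean square\\
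\cite{WZ1}&same, and further smoothness&uniform&$\mathcal O(dh)$&mean square\\
\cite{LWZ}&same, and further smoothness&uniform&$\mathcal O((dh)^{3/2}|\ln h|)$&mean square\\
Theorem \ref{thm:exact}&$\int g\log g\,\dd\gamma\le K$&graded&$\mathcal O(h^{3/2})$&in probability\\
\bottomrule
\end{tabular}
\end{table}

The change in the last column cannot be avoided.

\begin{proposition}\label{prop:ms}
Let $d=1$ and $\ft=f$. For every $h\le8^{-4}$ there is a target with $\KL(\mu\|\gamma)\le1$ and $\WW(\mathrm{Law}(Y_N),\mu)\ge1/3$.
\end{proposition}
\begin{proof}
For $a\ge2$, let $\mu=(1-a^{-2})\gamma+a^{-2}\mathcal N(a,1)$. By convexity its entropy is at most $1/2$. Here $U=1-a^{-2}+a^{-2}e^{ax-ta^2/2}$, so $0\le f(t,x)\le1$ whenever $x\le ta/2$.

Suppose that the finitely many Gaussian variables $W_{t_n}$ and $W_{t_n}+3\Delta Z_n/(2h_n)$ are all at most $s_0a/2-1$. This fails with probability $o(a^{-2})$ as $a\to\infty$. By induction, all drift values in \eqref{srk} then lie in $[0,1]$, and $Y_N\le a/2$. Since $\mu([a,\infty))\ge a^{-2}/2$, we get $\WW^2\ge1/8-o(1)$.
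\end{proof}

\subsection{The sampler with inexact drift}
We measure the drift error along the exact process, by
\[
\mathcal E_j=\sum_{n<m}h_n\Big(\|(\ft-f)(t_n,X_{t_n})\|^j+\|(\ft-f)(s_n,X_{s_n})\|^j\Big),\qquad j=1,2 .
\]

\begin{thm}[Main result: error bound with inexact drift]\label{thm:inexact}
Let Assumption \ref{ass} hold, and let $\eta\in(0,1)$, $h\le\alpha$ and $\epsilon\ge0$. Let $\ft$ be a deterministic measurable function with $\PP(\mathcal E_1\le\epsilon,\ \mathcal E_2\le\alpha)\ge1-\alpha$. Then
\[
\PP\Big(\max_{n\le N}\|Y_n-X_{t_n}\|\le\Lambda\big(h^{3/2}+\epsilon\big)\Big)\ge1-\eta .
\]
\end{thm}

\begin{proof}
We first show that the sampler stays in the good sets. We then construct a solution of \eqref{pert} close to it, and apply Theorem \ref{thm:stab}. Spreading local errors over time through an auxiliary process is an idea also used in \cite{AC}.

Replacing $\epsilon$ by $\epsilon+h^{3/2}$, we may assume $\epsilon>0$. Let $\eta$ be small, and take $\lambda=4K/\eta^3$ and $L=C_1\lambda$. We choose $\alpha$ so that
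\begin{equation}\label{small}
16L^2h^{1/4}\le\eta^3,\qquad\alpha\le\eta^6/L^2 .
\end{equation}
For $t\in\{t_n,s_n\}$ define
\begin{gather*}
\varphi(t,x)=h_n\Big(\frac{L^2}{\eta^3}\|(\ft-f)(t,x)\|^2+\frac{\eta^3}{\epsilon}\|(\ft-f)(t,x)\|\Big),\\
\Phi_n=\sum_{k<n}\big(\varphi(t_k,X_{t_k})+\varphi(s_k,X_{s_k})\big).
\end{gather*}
The hypothesis gives $\E[1\wedge\Phi_m]\le3\eta^3$.

For $n<m$ and $y\in G_{t_n}$, let $X^y$ be the solution of the SDE started at $(t_n,y)$, and let $T$ be its exit time from the good sets. Put
\begin{align*}
\pi_n(y)&=\PP(T<t_{n+1}),\qquad q_n(y)=\E\int_{t_n}^{T\wedge t_{n+1}}\tau^2\|D^2f(t,X^y_t)\|_\F^2\,\dd t,\\
a_n(y)&=\pi_n(y)+L^2\theta_n^2+1\wedge\varphi(t_n,y)+\E\big[1\wedge\varphi(s_n,X^y_{s_n})\big].
\end{align*}
For $y\notin G_{t_n}$, set $a_n(y)=q_n(y)=\infty$. On this step $\tau\ge\tau_n/2$. So \eqref{ito} and \eqref{seg} show that $f_t=f(t\wedge T,X^y_{t\wedge T})$ satisfies
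\begin{equation}\label{inc}
\E\|f_t-f(t_n,y)\|^2\le4L^2h_n/\tau_n^2,\qquad t_n\le t\le t_{n+1}.
\end{equation}

\medskip\noindent\emph{Step 1: one-step laws.} We claim that, given $Y_n=y\in G_{t_n}$,
\begin{equation}\label{onestep}
\Hel^2\big(\mathrm{Law}(H_n),\mathrm{Law}(X^y_{s_n})\big)+\Hel^2\big(\mathrm{Law}(Y_{n+1}),\mathrm{Law}(X^y_{t_{n+1}})\big)\le Ca_n(y).
\end{equation}
On $[t_n,t_{n+1}]$, change the drift of $X^y$ first to $f_t$, then to the constant $f(t_n,y)$, and then to the constant $\ft(t_n,y)$. In squared Hellinger distance between path laws, the first change costs at most $2\pi_n(y)$. The second costs at most $2L^2\theta_n^2$, by Girsanov's theorem and \eqref{inc}. The third costs at most $2(1\wedge\varphi(t_n,y))$. Since $3\Delta Z_n/(2h_n)\sim\mathcal N(0,\frac34h_n\mathbf I_d)$, the last process has the law of $H_n$ at time $s_n$. This bounds the first term of \eqref{onestep}.

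At time $t_{n+1}$, the last process is the Euler step with drift $\ft$. The variable $Y_{n+1}$ differs from the Euler step by $\frac23h_n(\ft(s_n,H_n)-\ft(t_n,y))$, which is a function of $\Delta Z_n$. Given $\Delta Z_n$, the increment $\Delta W_n$ is Gaussian with covariance $\frac14h_n\mathbf I_d$. By joint convexity, the squared Hellinger distance between the two steps is at most $2\E\psi(H_n)$, where
\[
\psi(x)=1\wedge\big(h_n\|\ft(s_n,x)-\ft(t_n,y)\|^2\big).
\]
Inserting $f$ at both points and using \eqref{inc} gives $\E\psi(X^y_{s_n})\le Ca_n(y)$. By \eqref{hel}, also $\E\psi(H_n)\le Ca_n(y)$. This proves \eqref{onestep}.

\medskip\noindent\emph{Step 2: comparison of the chains.} For a sequence $(y_n)$, let $\iota$ be the first $n<m$ such that
\[
\sum_{k\le n}a_k(y_k)>\eta^2\qquad\text{or}\qquad\sum_{k\le n}q_k(y_k)>L^2/\eta,
\]
and let $\iota=m$ if there is none. Whether $\iota>n$ is determined by $y_0,\dots,y_n$.

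Consider first $y_n=X_{t_n}$. Let $A_n$ be the event that $X$ stays in the good sets on $[0,t_n]$ and $\Phi_n<1$. These events decrease, and $\PP(A_m^c)\le4\eta^3$. The Markov property and Lemma \ref{lem:exit} give
\[
\E\sum_{n<m}\one_{A_n}\pi_n(X_{t_n})\le\eta^3,\qquad\E\sum_{n<m}\one_{A_n}q_n(X_{t_n})\le CL^2 .
\]
Moreover,
\[
\sum_{n<m}\one_{A_n}\big(1\wedge\varphi(t_n,X_{t_n})+1\wedge\varphi(s_n,X_{s_n})\big)\le3(1\wedge\Phi_m).
\]
With \eqref{grid} and \eqref{small}, we obtain $\E\sum_{n<m}\one_{A_n}a_n(X_{t_n})\le C\eta^3$. By Markov's inequality, $\iota=m$ for the exact chain with probability at least $1-C\eta$.

We transfer this to $Y$ by the Hellinger-process argument of \cite{KLS}. Modify the chain $Y$ so that it uses the exact transition from step $\iota$ on. This leaves $\PP(\iota=m)$ unchanged. By \eqref{onestep}, along every sequence the squared Hellinger distances $\ell_n$ between the modified and the exact kernels sum to at most $C\eta^2$.

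The affinity $\int\sqrt{\dd P\,\dd P'}$ of the two chains equals the expectation of $\prod_n(1-\ell_n/2)$ under the chain whose kernels are the normalized geometric means. It is therefore at least $1-C\eta^2$, and the total variation distance is at most $C\eta$. From now on $\iota$ refers to $Y$, and we have shown that $\PP(\iota<m)\le C\eta$.

\medskip\noindent\emph{Step 3: local errors.} Let $X^n$ be the solution started at $(t_n,Y_n)$ and driven by $W$. A deterministic time change turns
\[
r\mapsto\frac3{2h_n}\int_{t_n}^r(t_{n+1}-s)\,\dd W_s,\qquad t_n\le r\le t_{n+1},
\]
into a Brownian motion $\widetilde W$ on $[t_n,s_n]$ with total increment $3\Delta Z_n/(2h_n)$. Let $\widetilde X^n$ be the solution started at $(t_n,Y_n)$ and driven by $\widetilde W$. Write $\E_n$ for the conditional expectation given the past at time $t_n$.

Let $\Omega_1$ be the event that $\iota=m$, that all $X^n$, $\widetilde X^n$ and $H_n$ lie in the good sets during their steps, and that
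\[
\sum_{n<m}\big(\varphi(t_n,Y_n)+\varphi(s_n,H_n)\big)<1 .
\]
For $n<\iota$, the conditional probability that one of $X^n,\widetilde X^n,H_n$ leaves the good sets is at most $Ca_n(Y_n)$, by \eqref{hel} and \eqref{onestep}. The same bound holds for $\E_n[1\wedge\varphi(s_n,H_n)]$. Since $\sum_{n<\iota}a_n(Y_n)\le\eta^2$, we get $\PP(\Omega_1^c)\le C\eta$. On $\Omega_1$, the numbers
\[
\omega_n=h_n\|(\ft-f)(t_n,Y_n)\|+h_n\|(\ft-f)(s_n,H_n)\|
\]
satisfy
\begin{equation}\label{omega}
\sum_{n<m}\omega_n\le\epsilon/\eta^3,\qquad\sum_{n<m}\omega_n^2/h_n\le2\eta^3/L^2 .
\end{equation}

Fix $n<\iota$ and put $J=Df(t_n,Y_n)$. With $T$ and $\widetilde T$ the exit times of $X^n$ and $\widetilde X^n$, define
\[
M_t=\int_{t_n}^{t\wedge T}\big(Df(s,X^n_s)-J\big)\dd W_s,\qquad
I_n=\int_{t_n}^{s_n}\big\|f(t\wedge\widetilde T,\widetilde X^n_{t\wedge\widetilde T})-f(t_n,Y_n)\big\|\dd t .
\]
Define $\widetilde M$ in the same way from $\widetilde X^n$ and $\widetilde W$, and let
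\[
\chi_n=\tfrac23h_n\widetilde M_{s_n}-\int_{t_n}^{t_{n+1}}M_t\,\dd t .
\]
For $n\ge\iota$, set $\chi_n=0$ and $I_n=0$.

On $\Omega_1$, the identity $\dd f=Df\,\dd W$ along solutions gives
\begin{align*}
X^n_{t_{n+1}}&=Y_n+h_nf(t_n,Y_n)+J\Delta Z_n+\int_{t_n}^{t_{n+1}}M_t\,\dd t+\Delta W_n,\\
\tfrac23h_nf(s_n,\widetilde X^n_{s_n})&=\tfrac23h_nf(t_n,Y_n)+J\Delta Z_n+\tfrac23h_n\widetilde M_{s_n}.
\end{align*}
Also $\|H_n-\widetilde X^n_{s_n}\|\le I_n+\frac34\omega_n$, and both points lie in $G_{s_n}$. By \eqref{lip} and $L\theta_n\le1$, the local error $r_n=Y_{n+1}-X^n_{t_{n+1}}$ satisfies
\begin{equation}\label{local}
\|r_n-\chi_n\|\le2L\theta_nI_n+2\omega_n\qquad\text{on }\Omega_1 .
\end{equation}

For $n<\iota$ and $t_n\le s\le t_{n+1}$, \eqref{ito2} and \eqref{seg} give
\[
\E_n\|Df(s\wedge T,X^n_{s\wedge T})-J\|_\F^2\le C\tau_n^{-2}\big(q_n(Y_n)+L^4\theta_n^2\big).
\]
The same holds for $\widetilde X^n$ on $[t_n,s_n]$, where it has the same conditional law. Using \eqref{inc} and $h_n^3/\tau_n^2\le64h^3\tau_n^{1/4}$, we obtain
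\begin{equation}\label{mom}
\E_n\chi_n=0,\qquad\E_n\|\chi_n\|^2\le Ch^3\tau_n^{1/4}\big(q_n(Y_n)+L^4\theta_n^2\big),\qquad\E_nI_n^2\le CL^2h^3\tau_n^{1/4}.
\end{equation}
By the definition of $\iota$ and \eqref{small}, $\sum_{n<\iota}(q_n(Y_n)+L^4\theta_n^2)\le L^2/\eta+L^2\le2L^4$.

\medskip\noindent\emph{Step 4: a nearby perturbed diffusion.} Let $\overline Y_t=X^n_t$ on $[t_n,t_{n+1})$ for $n<m$, and $\overline Y_{t_m}=Y_m$. On $[0,t_m]$ define
\[
R_t=\sum_{k:\,t_{k+1}\le t}\frac{1-t}{\tau_{k+1}}\,r_k,\qquad\Xh_t=\overline Y_t-R_t .
\]
The jumps of $R$ cancel those of $\overline Y$, and $R'=-R/\tau$ between grid points. So $\Xh$ is continuous and adapted, equals $X$ on $[0,t_1]$, and solves \eqref{pert} with
\begin{equation}\label{b}
b_t=f(t,\overline Y_t)-f(t,\Xh_t)+R_t/\tau .
\end{equation}

Let $R^\chi$, $R^I$ and $R^\omega$ be defined like $R$, with $r_k$ replaced by $\chi_k$, $2L\theta_kI_k$ and $2\omega_k$. By \eqref{local}, $\|R\|\le\|R^\chi\|+R^I+R^\omega$ on $\Omega_1$. Orthogonality of the $\chi_k$, Minkowski's inequality and \eqref{mom} give
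\[
\E\|R^\chi_t\|^2\le CL^4h^3\tau^{1/4},\qquad
\|R^I_t\|_{L^2}\le CL^2h^{3/2}\tau\int_0^t\frac{\dd s}{(1-s)^{15/8}}\le CL^2h^{3/2}\tau^{1/8}.
\]
Since $\tau_m\ge h^3$, it follows that
\[
\E\int_0^{t_m}\frac{\|R^\chi\|+R^I}{\tau}\dd t\le CL^2h^{3/2},\qquad
\E\int_0^{t_m}\frac{(\|R^\chi\|+R^I)^2}{\tau^2}\dd t\le CL^4h^{3/4}.
\]

Next, $\int_0^{t_m}R^\omega\tau^{-1}\dd t\le2\sum_k\omega_k$. Let $u=\omega_k/h_k$ on $[t_k,t_{k+1})$ for $k<m$, and $u=0$ after $t_m$. Then $R^\omega_t/\tau\le4\int_0^tu(s)(1-s)^{-1}\dd s$. Hardy's inequality,
\[
\int_0^1\Big(\int_0^t\frac{u(s)}{1-s}\dd s\Big)^2\dd t\le4\int_0^1u^2\dd s,
\]
gives $\int_0^{t_m}(R^\omega/\tau)^2\dd t\le64\sum_k\omega_k^2/h_k$.

Finally, summation by parts gives $\sup_t\|R_t\|\le2\max_n\|\sum_{k<n}r_k\|$. By Doob's inequality and \eqref{mom}, both $\max_n\|\sum_{k<n}\chi_k\|$ and $\sum_kL\theta_kI_k$ have expectation at most $CL^2h^{3/2}$.

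We combine these bounds with \eqref{small}, \eqref{omega} and Markov's inequality. On an event $\Omega_2\subset\Omega_1$ of probability at least $1-C\eta$,
\begin{equation}\label{Rbound}
\sup_{t\le t_m}\|R_t\|+\int_0^{t_m}\frac{\|R\|}{\tau}\dd t\le\epsilon_1:=C\Big(\frac{L^2h^{3/2}}\eta+\frac{\epsilon}{\eta^3}\Big),\qquad
\int_0^{t_m}\frac{\|R\|^2}{\tau^2}\dd t\le\frac{C\eta^3}{L^2}.
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.} Let $S$ be the minimum of $t_m$ and the first time at which $\int\|b\|^2\dd t=\eta^2$ or $\int\|b\|\dd t=3L\epsilon_1$. By \eqref{transfer} and Lemma \ref{lem:exit}, $\Xh$ stays in the good sets on $[0,S]$ with probability at least $1-C\eta$.

If this happens and $\Omega_2$ holds, then \eqref{lip} and \eqref{b} give $\|b\|\le2L\|R\|/\tau$ on $[0,S)$. By \eqref{Rbound}, and since $\eta$ is small, neither threshold is reached, so $S=t_m$. Since $Y_n=\Xh_{t_n}+R_{t_n}$, Theorem \ref{thm:stab} gives, with probability at least $1-C\eta$,
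\[
\max_{n\le m}\|Y_n-X_{t_n}\|\le\big(1+3L\exp(CK^2/\eta^3)\big)\epsilon_1 .
\]
The last step adds at most $(\tau_m\int_0^1\|f(t,X_t)\|^2\dd t)^{1/2}$ to the error. By \eqref{follmer} and \eqref{grid}, this is at most $4h^{3/2}\sqrt{2K/\eta}$ with probability at least $1-\eta$. All factors polynomial in $K/\eta$ are absorbed in $\Lambda$.
\end{proof}

Theorem \ref{thm:inexact} asks for no continuity of $\ft$. It therefore applies to the gradient-free Monte Carlo drift of \cite{Hu,LWZ},
\begin{equation}\label{mc}
\ft(t,x)=\frac{\sum_{j=1}^M\xi_j\,g(x+\sqrt\tau\xi_j)}{\sqrt\tau\sum_{j=1}^Mg(x+\sqrt\tau\xi_j)},\qquad 0/0:=0,
\end{equation}
even when $g$ is discontinuous. The same independent variables $\xi_j\sim\gamma$, independent of $W$, are used at all times. The proof of the next result is in Appendix \ref{app:B}.

\begin{proposition}\label{prop:mc}
Let Assumption \ref{ass} hold and suppose that $\|g\|_4:=\|g\|_{L^4(\gamma)}<\infty$. Let $\eta\in(0,1)$, $h\le\alpha$ and $M\ge\alpha^{-1}\|g\|_4^4\,d\ln(1/h)$. With probability at least $1-\eta$ over $W$ and $(\xi_j)$, the sampler with drift \eqref{mc} satisfies
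\[
\max_{n\le N}\|Y_n-X_{t_n}\|\le\Lambda\big(h^{3/2}+\|g\|_4^2\sqrt{d/M}\big).
\]
\end{proposition}

\section{Changes of target and data-driven generation}\label{sec:data}
For an empirical measure $\nu$, formula \eqref{U} gives the data-driven drift of \cite[Section 5]{LWZ}; see \cite{TF} for a convergence analysis of a regularized version. Such a measure has infinite entropy, so the next theorem assumes finite entropy of $\mu$ only.

\begin{thm}[Main result: stability with respect to the target]\label{thm:target}
Let $\mu$ satisfy Assumption \ref{ass}, and let $\nu\in\mathcal P_2(\R^d)$, $\nu\ne\mu$, and $\eta\in(0,1)$. Let $X$ and $X^\nu$ be driven by the same Brownian motion.
\begin{enumerate}
\item[(i)] With $w=\WW(\mu,\nu)$, we have $\|X^\nu_1-X_1\|\le\Lambda\,w\ln(e+1/w)$ with probability at least $1-\eta$.
\item[(ii)] If $\KL(\nu\|\mu)\le\alpha$, then $\sup_{t\le1}\|X^\nu_t-X_t\|\le\Lambda\sqrt{\KL(\nu\|\mu)}$ with probability at least $1-\eta$.
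\end{enumerate}
\end{thm}

\begin{proof}
The process $X^\nu$ solves \eqref{pert} with $b_t=(f^\nu-f)(t,X^\nu_t)$. On $[0,t]$, the likelihood ratio of the two path laws is $U^\nu/U$ at time $t$. Girsanov's theorem, data processing and joint convexity of $\KL$ therefore give
\begin{equation}\label{kl}
\E\int_0^t\|b\|^2\dd s\le2\,\KL(\nu_t\|\mu_t)\le\min\big\{2\,\KL(\nu\|\mu),\ w^2/\tau\big\}.
\end{equation}
For the last bound, couple the endpoints optimally and compare Gaussians with covariance $t\tau\mathbf I_d$.

For (ii), stop when $\int\|b\|^2\dd t$ reaches $\epsilon^2:=2\,\KL(\nu\|\mu)/\eta\le\eta^2$. By \eqref{kl}, this happens with probability at most $\eta$. Until then $\int\|b\|\dd t\le\epsilon$, and Theorem \ref{thm:stab} applies.

For (i), let $\kappa=1\wedge(w^2/\eta^3)$ and $\bar t=1-\kappa$. If $\bar t>0$, then \eqref{kl} gives $\E\int_0^{\bar t}\|b\|^2\dd t\le\eta^3$. Each interval on which $2^j\kappa\le\tau\le2^{j+1}\kappa$ contributes at most $w$ to $\E\int\|b\|\dd t$, by \eqref{kl} and the Cauchy-Schwarz inequality. Thus
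\[
\E\int_0^{\bar t}\|b\|\dd t\le Cw\ln(e+1/w).
\]
Stop when either integral reaches $1/\eta$ times the bound on its mean, and apply Theorem \ref{thm:stab}. With probability at least $1-3\eta$,
\[
\|X^\nu_{\bar t}-X_{\bar t}\|\le\Lambda\,w\ln(e+1/w).
\]
This is trivial if $\bar t=0$.

It remains to bound the integrals of the two drifts over $[\bar t,1]$. By \eqref{follmer}, that of $X$ has second moment at most $2K\kappa$. For $X^\nu$, put $k(t)=\KL(\nu_t\|\mathcal N(0,t\mathbf I_d))$. The martingale property of the drift, Fatou's lemma, \eqref{follmer} and Fubini's theorem give
\[
\E\Big\|\int_{\bar t}^1f^\nu(t,X^\nu_t)\,\dd t\Big\|^2\le2\int_{\bar t}^1\tau\,\E\|f^\nu(t,X^\nu_t)\|^2\dd t\le4\int_{\bar t}^1k(t)\,\dd t .
\]

Let $\rho_r$ be the law of $e^{-r}\zeta+\sqrt{1-e^{-2r}}\,\xi$, with independent $\zeta\sim\nu$ and $\xi\sim\gamma$. Then $k(e^{-2r})=\KL(\rho_r\|\gamma)$. The evolution variational inequality for the Ornstein-Uhlenbeck flow \cite[Chapter 11]{AGS} implies
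\[
\tfrac12\WW^2(\rho_r,\mu)+\int_0^r\big(\KL(\rho_s\|\gamma)-\KL(\mu\|\gamma)\big)\dd s\le\tfrac12\WW^2(\nu,\mu),\qquad r\ge0 .
\]
Hence $\int_0^r(k(e^{-2s})-K)\,\dd s\le w^2/2$ for all $r$. Integrating by parts against the decreasing weight $2e^{-2s}$ yields $\int_{\bar t}^1k(t)\,\dd t\le w^2+K\kappa$. Both drift integrals thus have second moment at most $CKw^2/\eta^3$, and Markov's inequality completes the proof.
\end{proof}

Up to the logarithm, the dependence on $w$ in (i) is optimal. Indeed, translating $\mu$ by a vector $z$ gives $X^\nu_t=X_t+tz$ and $w=\|z\|$.

Now let $\nu_1,\nu_2$ be the empirical measures of two data sets independent of $W$, and let $w_i=\WW(\nu_i,\mu)$. Applying (i) conditionally on the data gives, with probability at least $1-2\eta$,
\[
\|X^{\nu_1}_1-X^{\nu_2}_1\|\le\Lambda\sum_{i=1}^2w_i\ln(e+1/w_i).
\]
In continuous time, each data-driven diffusion returns one of its own data points. The bound shows that a common noise makes both select points near the same exact sample $X_1$.

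\section{Conclusion and future work}\label{sec:end}
Finite relative entropy makes the Schr\"odinger-F\"ollmer diffusion Lipschitz stable in probability under drift perturbations of small energy. This gives order $3/2$ for the SRKSFS on a graded grid, pathwise bounds for inexact drifts, and near-Lipschitz dependence on the target. We have not determined the best dependence of $\Lambda$ on $K$ and $\eta$. We also leave open whether the logarithm in Theorem \ref{thm:target}(i) can be removed. Since the proof uses the martingale property of the drift, it does not apply to the deterministic flow of \cite{CEP}.

\appendix
\section{Proofs of Lemmas \ref{lem:lip}--\ref{lem:exit}}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:lip}]
We use the entropy inequality $\int\phi\,p_{t,x}\,\dd\gamma\le\HH(t,x)+\log\int e^\phi\dd\gamma$. Linear functions $\phi$ give $\tau\|f\|^2\le2\HH$. Next take $\phi(z)=(z^{\mathsf T}Az-\operatorname{tr}A)/4$, with $A$ symmetric and $\|A\|_\F=1$. Diagonalizing $A$ shows that $\log\int e^\phi\dd\gamma\le1/8$. Since
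\[
\tau Df=\int(zz^{\mathsf T}-\mathbf I_d)\,p_{t,x}\,\dd\gamma-\tau ff^{\mathsf T},
\]
we obtain
\begin{equation}\label{point}
\tau\|f\|^2\le2\HH,\qquad\tau\|Df\|_\F\le6\HH+1 .
\end{equation}
This covers $t=0$. Now fix $t>0$ and omit it from the notation.

Let $x,y\in G_t$ with $\|x-y\|^2\le\tau/\lambda$, and let $z$ lie on the segment between them. For $\phi\ge0$, the function $\log Q_\tau\phi+\|\cdot\|^2/(2\tau)$ is convex, being the logarithm of a Laplace transform. Therefore
\begin{equation}\label{conv}
Q_\tau\phi(z)\le e^{1/8}\max\{Q_\tau\phi(x),Q_\tau\phi(y)\}.
\end{equation}
For $\phi=g$, the same convexity and \eqref{point} give
\[
\log U(z)\ge\log U(x)+\langle f(x),z-x\rangle-\frac{\|z-x\|^2}{2\tau}\ge\log U(x)-2 .
\]
Exchanging $x$ and $y$ shows that $|\log U(y)-\log U(x)|\le2$. With \eqref{conv}, we get $|\log U(z)-\log U(x)|\le3$.

Take $\phi=g\log_+(g/U(x))$. Since $p\log_+p\le p\log p+1$,
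\[
Q_\tau\phi(x)\le(\lambda+1)U(x),\qquad Q_\tau\phi(y)\le(\lambda+3)U(y).
\]
By \eqref{conv}, $\HH(z)\le Q_\tau\phi(z)/U(z)+2\le C\lambda$. Now \eqref{point} proves \eqref{seg}, and integration along the segment proves \eqref{lip} for such pairs. If instead $\|x-y\|^2>\tau/\lambda$, then
\[
\|f(x)-f(y)\|\le2\sqrt{2\lambda/\tau}\le3\lambda\|x-y\|/\tau .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
By \eqref{ito}, the drift of $\log U$ is at most $\|u\|^2-\frac14\|f\|^2$. As $|\log U|\le L$, we get $\E\int_0^\sigma\|f\|^2\dd t\le12L$. The drift of $\tau\|f\|^2$ is
\begin{equation}\label{tf}
-\|f\|^2+\tau\|Df\|_\F^2+2\tau\langle f,Df\,(u-f)\rangle\ge-\|f\|^2+\tfrac12\tau\|Df\|_\F^2-2L\|u-f\|^2 .
\end{equation}
Since $0\le\tau\|f\|^2\le L$ and $\E\int_0^\sigma\|u-f\|^2\dd t\le26L$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exit}]
By \eqref{ito} and \eqref{follmer}, $\log U(t,X_t)$ is a submartingale. Hence
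\[
\HH(t,X_t)=\E[\log g(X_1)\mid X_t]-\log U(t,X_t)
\]
is a nonnegative supermartingale with initial value at most $K$. The same identity bounds $\log U(t,X_t)$ by the martingale $\E[\log_+g(X_1)\mid X_t]$, whose mean is at most $2K$. Finally, $1/U(t,X_t)$ is a positive supermartingale started at $1$. The maximal inequality gives
\[
\PP(T<1)\le3K/\lambda+e^{-\lambda}\le4K/\lambda .
\]

Put $\Gamma=\tau Df(t,X_t)$. By \eqref{tf} with $u=f$ and by \eqref{follmer}, $\E\int_0^T\|\Gamma\|_\F^2\tau^{-1}\dd t\le CL$. By \eqref{ito2}, the drift of $\|\Gamma\|_\F^2$ is
\[
\tau^2\|D^2f\|_\F^2-2\big(\|\Gamma\|_\F^2+\operatorname{tr}\Gamma^3\big)/\tau .
\]
Before time $T$ we have $\|\Gamma\|_\F\le L$, and so $|\operatorname{tr}\Gamma^3|\le L\|\Gamma\|_\F^2$. Taking expectations proves the second claim.
\end{proof}

\section{Proof of Proposition \ref{prop:mc}}\label{app:B}
\begin{proof}
Let $\alpha_0$ be the value of $\alpha$ in Theorem \ref{thm:inexact}. Put $a=\eta\alpha_0$ and $B=\|g\|_4^2/a^2$. Along $X$, the processes $Q_\tau(g^4)/U$ and $1/U$ are positive supermartingales started at $\|g\|_4^4$ and $1$. With probability at least $1-2a$, we therefore have
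\[
\|p_{t,X_t}\|_{L^4(\gamma)}^4=Q_\tau(g^4)/U^4\le B^2\qquad\text{for all }t<1 .
\]

Condition on such a path, which is independent of $(\xi_j)$. At an evaluation time $t$, with $p=p_{t,X_t}$,
\[
\sqrt\tau\,(\ft-f)(t,X_t)=\frac{M^{-1}\sum_jp(\xi_j)\big(\xi_j-\sqrt\tau f(t,X_t)\big)}{M^{-1}\sum_jp(\xi_j)}
\]
whenever the denominator is positive. The numerator is centered. Its second moment is at most $CB^2d/M$, because $\int p^2\|z\|^2\dd\gamma\le2Bd$ and, by Bessel's inequality, $\tau\|f\|^2\le\int p^2\dd\gamma\le B$.

An average of $M$ independent nonnegative variables with mean one and second moments at most $B$ falls below $1/2$ with probability at most $e^{-M/(8B)}$ \cite{Ma}. There are at most $2/h$ evaluation times. If $\alpha\le a^2/16$, the hypotheses on $h$ and $M$ show that all denominators are at least $1/2$, except with probability $2h\le a$.

By \eqref{grid}, $\sum_{n<m}h_n\tau_n^{-1/2}\le C$ and $\sum_{n<m}h_n/\tau_n\le C\ln(1/h)$. Markov's inequality gives, with joint probability at least $1-5a$,
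\[
\mathcal E_1\le\frac{CB}{a}\sqrt{\frac dM},\qquad\mathcal E_2\le\frac{CB^2d\ln(1/h)}{aM}\le\frac{C\alpha}{a^5}\le\alpha_0 ,
\]
provided the constant in $\alpha$ is large enough. For all $(\xi_j)$ outside a set of probability $5\eta$, these bounds hold with conditional probability at least $1-\alpha_0$. Applying Theorem \ref{thm:inexact} conditionally on $(\xi_j)$ completes the proof.
\end{proof}
\end{document}
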